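# Primal Inertia in Bregman Extragradient Methods for Equilibrium and Fixed Point Problems: A Characterization of Hilbert Spaces and the Critical Decay in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bregman extragradient method for pseudomonotone equilibrium problems and fixed points of quasi-Bregman firmly nonexpansive mappings, with the extrapolation $x_n+\theta_n(x_n-x_{n-1})$ and without a hybrid projection. The space has dimension at least two. The kernel is strongly coercive, and is uniformly convex and uniformly smooth on bounded sets. We prove that small constant inertia is safe on each bounded set exactly when the kernel is strongly convex with Lipschitz second derivative on bounded sets. Hence, in a space not isomorphic to a Hilbert space, every kernel and every constant $\theta>0$ produce a cycle on some feasibility problem. In $L^p(0,1)$, $1<p<\infty$, $p\ne2$, every $\theta\in(0,1)$ produces a periodic orbit for a single monotone operator. This holds for the extragradient method with a power of the norm as kernel, and for the proximal point method with any kernel. For the kernel $\|\cdot\|_p^p/p$, the condition $\sum\theta_n^{\gamma}<\infty$, where $\gamma=p\min\{1,p-1\}$, gives bounded iterates whose weak cluster points are solutions, and $\gamma$ cannot be increased.

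2020 *Mathematics Subject Classification.* 47H05; 47J25; 46C15; 65K15.

*Key words and phrases.* equilibrium problems; inertial extragradient methods; Bregman distances; characterizations of Hilbert spaces.

## 1. Introduction

Let $E$ be a real reflexive Banach space with $\dim E\ge2$, and let $C\subset E$ be nonempty, closed and convex. The equilibrium problem for a bifunction $G$ asks for $x^*\in C$ with
$$G(x^*,y)\ge0,\qquad\forall y\in C.\tag{1.1}$$
Its solution set is $EP(G)$. Given $T:C\to C$ with fixed point set $F(T)$, we seek a point of $\Omega=EP(G)\cap F(T)$.

An inertial method applies its basic step at the extrapolated point
$$k_n=x_n+\theta_n(x_n-x_{n-1}).\tag{1.2}$$
We call (1.2) *primal inertia*, since the extrapolation takes place in $E$ and not in $E^*$. In Hilbert spaces, Alvarez and Attouch [1] proved weak convergence of the inertial proximal point method for every constant $\theta_n=\theta\in[0,1/3)$. Many later methods, such as that of Thong et al. [17], use instead a safeguard which makes $\theta_n\|x_n-x_{n-1}\|$ small.

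In Banach spaces, the squared norm is usually replaced by the distance $D_f$ of Bregman [4]. Eskandani et al. [7] treated pseudomonotone problems by Bregman extragradient steps. Chidume et al. [6] combined (1.2) with shrinking projections. For minimization, Mukkamala et al. [11] controlled (1.2) by a test on Bregman distances. Recently, Kaewcharoen [10] proposed a scheme consisting of (1.2), two extragradient steps, an averaged step for $T$, and the hybrid projection
$$x_{n+1}=\operatorname{proj}^f_{C_n\cap Q_n}(x_0).\tag{1.3}$$
The argument in [10] needs only boundedness of $\{\theta_n\}$, because (1.3) forces $\|x_{n+1}-x_n\|\to0$ whatever point is extrapolated. It therefore leaves open whether primal inertia is itself compatible with Bregman geometry. Does the Alvarez–Attouch theorem survive in Banach spaces, at least for a small $\theta$ and a well-chosen $f$? If not, how fast must $\theta_n$ decay?

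We answer these questions for the iteration without (1.3). We take $T$ to be quasi-Bregman firmly nonexpansive, so that no averaging is needed. Under the assumptions of Section 2, the results are as follows.

- Small constant inertia is safe on each bounded set if and only if $f$ is strongly convex with Lipschitz second derivative on bounded sets. Such an $f$ exists if and only if $E$ is isomorphic to a Hilbert space (Theorem 3.1 and Corollary 4.1).
- In $L^p(0,1)$, $p\ne2$, with a power of the norm as kernel, every $\theta\in(0,1)$ fails on some strongly monotone affine problem with $T=I$ (Theorem 3.2). The inertial proximal point method fails there for every kernel (Corollary 4.3).
- For $f=\|\cdot\|_p^p/p$, $p\neq2$, in dimension at least three, the critical summability exponent of $\{\theta_n\}$ is $p\min\{1,p-1\}$. When $p<2$, even $\sum\theta_n\|x_n-x_{n-1}\|<\infty$ does not keep the iterates bounded (Theorem 3.3).

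The counterexamples use particular initial pairs $x_0,x_1$, and they do not concern schemes which retain (1.3).

The main step shows that, in the absence of cycles, $\nabla f$ almost preserves line segments. We turn this into regularity by normalizing sublevel sets and iterating a quadratic approximation, a strategy due to Caffarelli [5] for the Monge–Ampère equation. Rotationally symmetric cycles were used by Goujaud et al. [9] for the Euclidean heavy-ball method.

## 2. Preliminaries

We write $B(o,R)$ for a closed ball and $\mathbb D$ for the closed Euclidean unit disc. The exponent $p$ always lies in $(1,\infty)$.

**Definition 2.1.** A *kernel* is a convex function $f:E\to\mathbb R$ such that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and which is bounded, uniformly convex and uniformly Fréchet differentiable on bounded sets. We put
$$D(y,x)=D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

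Every function allowed in [10] is a kernel. We use the following standard facts; see [10, Section 2].

- The gradient $\nabla f$ is bounded and uniformly continuous on bounded sets.
- If $\{D(x,x_n)\}$ is bounded, so is $\{x_n\}$.
- If $\{x_n\}$ is bounded and $D(y_n,x_n)\to0$, then $\|y_n-x_n\|\to0$.
- A point $y$ of a closed convex set $S$ is the Bregman projection $\operatorname{proj}^f_Sx$ exactly when, for all $v\in S$,
$$D(v,y)+D(y,x)-D(v,x)=\langle\nabla f(x)-\nabla f(y),v-y\rangle\le0.\tag{2.1}$$

**Definition 2.2.** A kernel is *regular* on a ball if it is twice Fréchet differentiable there, $f''$ is Lipschitz there, and $\langle f''(x)v,v\rangle\ge m\|v\|^2$ for some $m>0$, all $x$ in the ball and all $v\in E$.

**Definition 2.3** (cf. [3])**.** A mapping $T:C\to C$ is *quasi-Bregman firmly nonexpansive* if
$$D(x^*,Tx)+D(Tx,x)\le D(x^*,x),\qquad\forall x\in C,\ x^*\in F(T).$$
As in [10], we always require in addition that $x_n\rightharpoonup x$ and $\|Tx_n-x_n\|\to0$ imply $x\in F(T)$.

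For example, let $\ell_1,\ell_2$ be continuous affine functions which are both nonpositive at some point of $C$. Let $Tx$ be the Bregman projection of $x$ onto $C\cap\{\ell_i\le0\}$, where $i$ is the first index maximizing $\ell_i(x)$. Then $F(T)=C\cap\{\ell_1\le0,\ \ell_2\le0\}$. Definition 2.3 holds by (2.1) and the bound $\max_i\ell_i(x)\le\mathrm{const}\cdot\|Tx-x\|$. We call this $T$ a *two-constraint projector*.

**Lemma 2.1** ([15, Theorems 7.6, 7.17, 12.35], [13, Theorem 25.7])**.** *Let $F_n:\mathbb R^d\to[0,\infty)$ be convex and differentiable, with $F_n(0)=0$. A subsequence epi-converges to a closed convex $F\ge0$ with $F(0)=0$, and along it the graphs of $\nabla F_n$ converge to the graph of $\partial F$. If $F$ is finite and differentiable, the gradients converge locally uniformly.*

**Lemma 2.2** ([2, 16])**.** *A continuous injective map from an open convex subset of $\mathbb R^2$ into $\mathbb R^2$ which maps segments onto segments is the restriction of a projective transformation.*

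**Lemma 2.3** ([18])**.** *If all $n$-th differences of a continuous function on a compact interval are bounded by $\varepsilon$, then the function is within $W_n\varepsilon$ of a polynomial of degree less than $n$. The constant $W_n$ depends only on $n$.*

**Lemma 2.4** ([12]; see also [8])**.** *Given $p$, $d$ and $\varepsilon>0$, there is $n$ such that every $1$-Lipschitz real function on the unit sphere of $\ell_p^n$ has oscillation at most $\varepsilon$ on the unit sphere of some subspace isometric to $\ell_p^d$.*

**Assumption 2.1.** The bifunction satisfies the conditions of [10]:

- (A1) $G(x,x)=0$, and $G(x,y)\ge0$ implies $G(y,x)\le0$, for $x,y\in C$;
- (A2) $G(x,z)-G(x,y)-G(y,z)\le c_1D(y,x)+c_2D(z,y)$ for some $c_1,c_2>0$;
- (A3) $G$ is weakly sequentially continuous;
- (A4) $G(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $C$.

If the points $k_n$ leave $C$, we require (A2)–(A4) with the first argument in a set containing $C$ and these points. In all our counterexamples, $k_n\in C$.

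## 3. Main Result

Let $f$ be a kernel, let $G$ satisfy Assumption 2.1, let $T$ be as in Definition 2.3, and suppose that $\Omega\ne\emptyset$.

**Algorithm 3.1.** Choose $x_0,x_1\in C$, a bounded sequence $\theta_n\ge0$, and $\lambda>0$ with $\rho:=1-\lambda\max\{c_1,c_2\}>0$. Compute
$$\begin{cases}k_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\operatorname{argmin}\{\lambda G(k_n,v)+D(v,k_n):v\in C\},\\ z_n=\operatorname{argmin}\{\lambda G(y_n,v)+D(v,k_n):v\in C\},\\ x_{n+1}=Tz_n.\end{cases}$$

We call the orbit $\{x_n\}$ *successful* if it is bounded and all its weak cluster points lie in $\Omega$. Taking $\delta_n=r_n=0$ in the next lemma shows that every orbit is successful when $\theta_n\equiv0$.

**Lemma 3.1.** *Fix $x^*\in\Omega$, and put*
$$a_n=D(x^*,x_n),\qquad e_n=D(y_n,k_n)+D(z_n,y_n)+D(x_{n+1},z_n).$$
*Suppose that $\delta_n,r_n\ge0$, $\sum r_n<\infty$, and for all large $n$,*
$$\delta_{n+1}\le\tfrac\rho2e_n+\tfrac18\delta_n,\qquad D(x^*,k_n)-a_n\le\tfrac12(a_n-a_{n-1})^++\tfrac18\delta_n+r_n.\tag{3.1}$$
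*Then $\{a_n\}$ converges and the orbit is successful.*

*Proof.* The optimality condition for $y_n$ is
$$\lambda\big(G(k_n,v)-G(k_n,y_n)\big)\ge\langle\nabla f(k_n)-\nabla f(y_n),v-y_n\rangle,\qquad v\in C.\tag{3.2}$$
Take $v=z_n$ and add the corresponding condition for $z_n$ at $v=x^*$. Using $G(y_n,x^*)\le0$, (A2), the identity in (2.1) and Definition 2.3, we get the usual estimate [7, 10]
$$a_{n+1}+\rho e_n\le D(x^*,k_n).$$
With $w_n=(a_n-a_{n-1})^+$, it follows that
$$a_{n+1}-a_n+\delta_{n+1}+\tfrac\rho2e_n\le\tfrac12w_n+\tfrac14\delta_n+r_n .$$
The right side also bounds $w_{n+1}$. Adding these two bounds shows that $S_n=a_n+w_n+\delta_n$ satisfies
$$S_{n+1}+\tfrac12\delta_n+\tfrac\rho2e_n\le S_n+2r_n.$$
Hence $S_n$ converges and $\delta_n,e_n\to0$. Then $w_n\to0$, so $a_n$ converges.

Thus $\{x_n\}$ and $\{k_n\}$ are bounded, and the differences $y_n-k_n$, $z_n-y_n$ and $Tz_n-z_n$ tend to zero. Every weak cluster point therefore lies in $F(T)$. It lies in $EP(G)$ by (3.2) and (A3). □

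We next extract information from the absence of cycles.

**Lemma 3.2.** *Let $C=B(o,2R)$, $G=0$ and $\theta_n\equiv\theta>0$. Suppose that no two-constraint projector has an orbit of period two outside $\Omega$ with all $k_n\in C$. Then, with $K=(1+2\theta)/(\theta R)$,*
$$\operatorname{dist}\big(\nabla f(z),[\nabla f(x),\nabla f(y)]\big)\le K\langle\nabla f(y)-\nabla f(x),y-x\rangle\tag{3.3}$$
*for all $x,y\in B(o,R)$ and $z\in[x,y]$.*

*Proof.* Let $x\ne y$, and put
$$v_t=x+t(y-x),\quad g_t=\nabla f(v_t),\quad \Delta=\langle g_1-g_0,y-x\rangle,\quad\sigma=\frac{\theta}{1+2\theta}.$$
Write $z=v_\tau$. Fix $w\in E$ with $\|w\|=R$, and let $\zeta(t)=\langle g_t,w\rangle$.

Consider an interval $[a',b']\subset[0,1]$ of length $d>0$ containing $\tau$. Put $a=a'+\sigma d$ and $b=b'-\sigma d$, so that
$$v_{a'}=v_a+\theta(v_a-v_b),\qquad v_{b'}=v_b+\theta(v_b-v_a).$$
We claim that
$$\max\{\zeta(a),\zeta(b)\}\ge\min\{\zeta(a'),\zeta(b')\}-d\Delta.\tag{3.4}$$
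Suppose not, and define
$$\ell_1(v)=\langle g_{a'}-g_b,v-v_b\rangle,\qquad\ell_2(v)=\langle g_{b'}-g_a,v-v_a\rangle .$$
The point $z-w$ belongs to $C$, and
$$\ell_1(z-w)\le d\Delta-\zeta(a')+\zeta(b)<0.$$
Likewise $\ell_2(z-w)<0$. So $\ell_1,\ell_2$ define a two-constraint projector $T$.

By strict convexity, $\ell_1(v_t)$ is a positive multiple of $b-t$, and $\ell_2(v_t)$ is a positive multiple of $t-a$. Hence (2.1) gives $Tv_{a'}=v_b$ and $Tv_{b'}=v_a$. Therefore $v_a,v_b,v_a,\dots$ is an orbit, and neither point is in $\Omega$. This contradiction proves (3.4).

Split $[a',b']$ at whichever of $a,b$ gives the larger value of $\zeta$, and keep a part containing $\tau$. Its length is at most $(1-\sigma)d$. The smaller endpoint value of $\zeta$ has decreased by at most $d\Delta$. Iterating from $[0,1]$ and using continuity, we obtain
$$\zeta(\tau)\ge\min\{\zeta(0),\zeta(1)\}-\Delta/\sigma.$$
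This holds for all $w$ of norm $R$, so the separation theorem gives (3.3). □

Say that a set-valued map $M$ has the *segment property* if $M(z)\cap[\xi,\zeta]\ne\emptyset$ whenever $\xi\in M(s)$, $\zeta\in M(t)$ and $z\in[s,t]$.

**Lemma 3.3.** *Let $F$ be a closed proper convex function on $\mathbb R^2$. Suppose that $\operatorname{dom}F$ and $\operatorname{dom}F^*$ have nonempty interior, and that $\partial F$ and $\partial F^*$ have the segment property. Then $F$ is a quadratic polynomial on $\mathbb R^2$ with positive definite Hessian.*

*Proof.* The hypotheses are symmetric in $F$ and $F^*$.

*Step 1: all values of $\partial F$ and $\partial F^*$ have empty interior.* Otherwise, by symmetry and after subtracting a linear function, we may assume that $S=\partial F^*(0)$ has nonempty interior. The set $S$ contains no line, since by monotonicity every subgradient of $F$ would be orthogonal to that line. Also, $S$ is the intersection of its tangent half-planes [13, Theorem 18.8]. So there are boundary points $a,b$ with unique outer unit normals $n_a,n_b$ which are linearly independent. Their midpoint is interior to $S$, since a supporting line there would support $S$ at both $a$ and $b$.

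Let $a_\varepsilon=(I+\partial F)^{-1}(a+\varepsilon n_a)$ and $\xi_\varepsilon=a+\varepsilon n_a-a_\varepsilon\in\partial F(a_\varepsilon)$. Then $a_\varepsilon\to a$ as $\varepsilon\downarrow0$, and $\xi_\varepsilon\ne0$ because $a+\varepsilon n_a\notin S$. Monotonicity gives $\langle\xi_\varepsilon,s-a_\varepsilon\rangle\le0$ for $s\in S$, so $\xi_\varepsilon/|\xi_\varepsilon|\to n_a$. Define $b_\varepsilon,\zeta_\varepsilon$ in the same way.

For small $\varepsilon$, the midpoint of $a_\varepsilon$ and $b_\varepsilon$ is interior to $S$, where $\partial F=\{0\}$. Thus $0\in[\xi_\varepsilon,\zeta_\varepsilon]$. This contradicts the independence of $n_a$ and $n_b$.

*Step 2: $\partial F$ and $\partial F^*$ are single-valued.* Let $U=\operatorname{int}\operatorname{dom}F$. Suppose that $\xi_0\ne\xi_1$ belong to $\partial F(s)$, and let $\Lambda$ be the line through them. By Step 1, $\partial F(s)\subset\Lambda$.

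By polar coordinates about $s$, for almost every $t\in U$ the function $F$ is differentiable at $t$ and at points $z\in(s,t)$ arbitrarily close to $s$. If $\nabla F(t)\notin\Lambda$, then at these points
$$\nabla F(z)\in[\xi_0,\nabla F(t)]\cap[\xi_1,\nabla F(t)]=\{\nabla F(t)\}.$$
Letting $z\to s$ gives $\nabla F(t)\in\partial F(s)\subset\Lambda$, which is absurd. Hence $\nabla F\in\Lambda$ almost everywhere in $U$.

Choose $s'$ and $\zeta\in\partial F(s')\setminus\Lambda$. For almost every $t\in U$, there are points $z\in(s',t)$ arbitrarily close to $s'$ with
$$\nabla F(z)\in[\zeta,\nabla F(t)]\cap\Lambda=\{\nabla F(t)\}.$$
So $\nabla F(t)\in\partial F(s')\cap\Lambda$, and this set has at most one point by Step 1. Thus $F$ is affine on $U$, contradicting Step 1.

*Step 3.* It follows that $\operatorname{dom}\partial F=U$, and that $\nabla F$ is continuous, injective and maps segments onto segments. By Lemma 2.2 it is projective. In particular, it is smooth and $H=F''(s)$ is positive definite.

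Since lines are mapped into lines, $F'''(s)[u,u,\cdot]$ is parallel to $Hu$. Hence the cubic form $F'''(s)[u,u,u]$ is constant on the ellipse $\langle Hu,u\rangle=1$. Being odd, it vanishes. So $F$ is quadratic on $U$. Since $\partial F$ has closed graph and domain $U$, we conclude that $U=\mathbb R^2$. □

The next lemma is a quantitative version near the Euclidean kernel. Put $r=1/20$.

**Lemma 3.4.** *There is an absolute constant $M\ge1$ with the following property. Let $\eta,\delta\in(0,1]$. Let $F\in C^1(\mathbb D)$ satisfy $\nabla F(0)=0$, $|\nabla F(s)-s|\le\eta$, and (3.3) on $\mathbb D$ with constant $\delta$. Then there is a symmetric matrix $H$ such that*
$$|\nabla F(s)-Hs|\le M(\delta+\eta^2)\qquad\text{for }|s|\le2r.$$

*Proof.* Put $V(s)=\nabla F(s)-s$ and $\varepsilon=\delta+\eta^2$. All implied constants are absolute.

Let $[s,t]$ be a chord of $\mathbb D$ meeting $\frac12\mathbb D$, and let $z=s+\tau(t-s)$ be a point on it. By (3.3), for some $\tau'\in[0,1]$,
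$$\big|(\tau-\tau')(t-s)+V(z)-(1-\tau')V(s)-\tau'V(t)\big|\le8\delta .$$
Since $|t-s|\ge1$, we have $|\tau-\tau'|\le2\eta+8\delta$. Take the component normal to the chord, and replace $\tau'$ by $\tau$. We obtain:

$(*)$ *On each such chord, the normal component of $V$ is within $O(\varepsilon)$ of an affine function.*

Let $Q=[-2r,2r]^2$, and let $\Delta_1,\Delta_2$ be the forward differences of step $h\in(0,r]$ in the coordinate directions. For differences involving only points of $\frac12\mathbb D$, $(*)$ gives
$$\Delta_2^2V_1=O(\varepsilon),\qquad\Delta_1^2V_2=O(\varepsilon),\qquad(\Delta_1-\Delta_2)^2(V_1+V_2)=O(\varepsilon).$$
Hence $\Delta_1^2(\Delta_1-\Delta_2)^2V_1=O(\varepsilon)$. Since
$$(\Delta_1+2\Delta_2)(\Delta_1-\Delta_2)^2=\Delta_1^3-3\Delta_1\Delta_2^2+2\Delta_2^3,$$
we get $\Delta_1^5V_1=O(\varepsilon)$ on $Q$.

Apply Lemma 2.3 to $V_1$ on the two horizontal sides of $Q$, and interpolate vertically using $(*)$. Treat $V_2$ symmetrically. This gives a polynomial field $W$ of degree at most five with $V=W+O(\varepsilon)$ on $Q$.

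On the finite-dimensional space of such fields, define a seminorm $\mathcal N$ as the sum of two suprema. The first is that of the absolute normal components of $W(s)-2W(\frac{s+t}2)+W(t)$ over segments $[s,t]\subset Q$. The second is that of the absolute circulations of $W$ around rectangles in $Q$. By $(*)$, and since $V$ is a gradient, $\mathcal N(W)=O(\varepsilon)$.

A field annihilated by $\mathcal N$ is a gradient $\nabla\Psi$ with $\Psi'''[u,u,u^\perp]=0$ for all $u$. As in Lemma 3.3, this forces $\Psi'''=0$. By equivalence of norms on the quotient space, $W$ is within $O(\varepsilon)$ of an affine field with symmetric linear part. Its constant term is $O(\varepsilon)$, since $V(0)=0$. □

**Lemma 3.5.** *If a kernel satisfies (3.3) on $B(o,R)$ for some $K>0$, then it is regular on the open ball with centre $o$ and radius $R/2$.*

*Proof.* Let $x\in B(o,R/2)$, let $V$ be a two-dimensional subspace, let $L:\mathbb R^2\to V$ be a linear bijection, and let $\varepsilon>0$. The function
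$$F(s)=\varepsilon^{-1}D(x+Ls,x)\tag{3.5}$$
satisfies (3.3) with constant $K\|L\|$ wherever $x+Ls\in B(o,R)$.

*Step 1.* We claim that for all $\eta,\eta'>0$ there is $\varepsilon>0$ such that, for every $x$ and $V$, some $L$ satisfies
$$\|L\|\le\eta',\qquad|\nabla F(s)-s|\le\eta\quad\text{on }\mathbb D.$$

Otherwise, choose counterexamples $x^n,V_n$ with $\varepsilon_n\to0$. By John's ellipse theorem, choose $L_n$ so that $\{F_n\le1\}$ contains a unit disc and lies in the concentric disc of radius two. Uniform convexity gives $\|L_n\|\to0$.

Let $F$ be a subsequential limit from Lemma 2.1. Then $F\le1$ on a unit disc, and $F(s)\ge|s|/4$ for $|s|>4$. So $\operatorname{dom}F$ and $\operatorname{dom}F^*$ have nonempty interior.

Given $(s,\xi)$ and $(t,\zeta)$ in the graph of $\partial F$, approximate them by $(s_n,\nabla F_n(s_n))$ and $(t_n,\nabla F_n(t_n))$. By (3.3), the curve $\nabla F_n([s_n,t_n])$ stays within $o(1)$ of $[\xi,\zeta]$. By continuity, it also passes within $o(1)$ of every point of $[\xi,\zeta]$. Graph convergence now gives the segment property for both $\partial F$ and $\partial F^*$.

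By Lemma 3.3, $F(s)=\frac12\langle Hs,s\rangle$ with $H$ positive definite. The maps $L_nH^{-1/2}$ then have the required properties for large $n$, a contradiction.

*Step 2.* Fix a sufficiently small absolute constant $\eta$, with $6M\eta\le r^2$. Apply Step 1 with $\eta'=\min\{R/4,\eta^2/K\}$ to obtain $\varepsilon$ and $L$. We construct matrices $N_j$, with $N_0=I$ and $\|N_j-I\|\le\frac12$, such that
$$F_j(s)=\frac{D(x+r^jLN_js,x)}{\varepsilon r^{2j}}\quad\text{satisfies}\quad|\nabla F_j(s)-s|\le\eta r^j\ \text{ on }\mathbb D.\tag{3.6}$$

Suppose that $N_j$ is given. The function $F_j$ satisfies (3.3) with constant $2\eta^2r^j$. Lemma 3.4 gives a symmetric $H_j$ with
$$|\nabla F_j(s)-H_js|\le3M\eta^2r^j\quad\text{on }2r\mathbb D.$$
Comparison with (3.6) yields $\|H_j-I\|\le\eta r^{j-1}$.

Put $N_{j+1}=N_jH_j^{-1/2}$. For small $\eta$, these summable bounds ensure that $\|H_j^{-1/2}\|\le2$ and $\|N_{j+1}-I\|\le\frac12$. Since $F_{j+1}(s)=r^{-2}F_j(rH_j^{-1/2}s)$, the new error is at most
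$$6M\eta^2r^{j-1}\le\eta r^{j+1}.$$
This completes the induction. Moreover, $N_j$ converges to an invertible matrix $N$, and $\|N_j-N\|=O(r^j)$.

*Step 3.* For $|s|=1$ we have
$$\varepsilon/4\le D(x+Ls,x)\le2\|Ls\|\sup_{B(o,R)}\|\nabla f\|.$$
So $L$ and $L^{-1}$ are bounded independently of $x$ and $V$.

For small $v\in V\setminus\{0\}$, choose $j$ with $r^{j+1}<2|L^{-1}v|\le r^j$. Integrating (3.6) gives
$$D(x+v,x)=q_x(v)+O(\|v\|^3),\qquad q_x(v)=\tfrac\varepsilon2|N^{-1}L^{-1}v|^2\asymp\|v\|^2,\tag{3.7}$$
uniformly in $x$ and $V$. The value $q_x(v)=\lim_{t\to0}t^{-2}D(x+tv,x)$ does not depend on $V$. Thus $q_x$ is defined on $E$ and satisfies the parallelogram law. Hence $q_x(v)=\frac12\langle A_xv,v\rangle$ for a bounded symmetric operator $A_x:E\to E^*$.

Finally, let $x,y\in B(o,R/2)$, with $d=\|x-y\|$ small. By (3.7), the quadratic expansions of $f$ at $x$ and at $y$ differ by $O(d^3)$ on $B(y,d)$. Comparing their linear and quadratic parts gives
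$$\|\nabla f(y)-\nabla f(x)-A_x(y-x)\|=O(d^2),\qquad\|A_y-A_x\|=O(d).$$
Thus $f''(x)=A_x$, and $f$ is regular. □

**Theorem 3.1.** *Let $f$ be a kernel on $E$, where $\dim E\ge2$.*

1. *Suppose that $f$ is regular on every ball. Then for each $R>0$ there is $\theta_*>0$, depending only on $f$ and $R$, such that every orbit with $C\subset B(0,R)$ and $0\le\theta_n\le\rho\theta_*$ is successful.*
2. *Suppose that $f$ is not regular on the open ball with centre $o$ and radius $R/2$. Then for every $\theta>0$ there is a two-constraint projector on $C=B(o,2R)$ for which Algorithm 3.1, with $G=0$ and $\theta_n\equiv\theta$, has an orbit of period two outside $\Omega$.*

*Proof.* Part 2 follows from Lemmas 3.2 and 3.5.

For part 1, let $m$ be the constant of Definition 2.2 on $B(0,3R)$. The gradient $f''(x)(x-x^*)$ of $D(x^*,\cdot)$ is Lipschitz on this ball, with a constant $L$ independent of $x^*\in B(0,R)$. For $\theta_n\le1$, Taylor's formula at $x_n$ gives
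$$D(x^*,k_n)-a_n\le\theta_n(a_n-a_{n-1})+L\theta_n\|x_n-x_{n-1}\|^2.$$
Also $e_n\ge\frac m6\|x_{n+1}-k_n\|^2$, so
$$\|x_{n+1}-x_n\|^2\le\tfrac{12}me_n+2\theta_n^2\|x_n-x_{n-1}\|^2.$$
Take $\theta_*=\min\{1/4,\,m/(192L)\}$. Then (3.1) holds with $\delta_n=\frac{\rho m}{24}\|x_n-x_{n-1}\|^2$ and $r_n=0$. □

The preceding cycles use two constraints. In $L^p$, failure occurs even for one affine equilibrium problem. Write $\psi(t)=|t|^{p-2}t$.

**Theorem 3.2.** *Let $E=L^p(0,1)$, $p\ne2$, and $f=\|\cdot\|^\nu/\nu$ with $\nu>1$. Let $\theta\in(0,1)$ and $\varepsilon\in(0,1)$. There are a finite-dimensional compact convex set $C$, a bifunction $G(x,y)=\langle Ax+q,y-x\rangle$ and a stepsize $\lambda$ such that:*

1. *$A$ is bounded, linear and strongly monotone on $C$;*
2. *Assumption 2.1 holds, with $\lambda\max\{c_1,c_2\}<\varepsilon$;*
3. *Algorithm 3.1, with $T=I$ and $\theta_n\equiv\theta$, has a periodic orbit which avoids the unique solution.*

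*Proof.* Integrals are taken over $\mathbb R/2\pi\mathbb Z$ with normalized measure, and $\bar\varphi$ is the mean of $\varphi$.

*Step 1: choice of a wave.* Define
$$\mathcal M(\varphi)=-(1-\theta)^2\int\psi'(\varphi)\varphi'^2-\theta(1+\theta)\int\psi'(\varphi)\varphi''(\varphi-\bar\varphi).$$
For $p=2$ this equals $(3\theta-1)\int\varphi'^2$, which reflects the threshold of [1]. We show that it can be positive when $p\ne2$.

Choose $c\ne0$, of the same sign as $2-p$, so small that $|c|<1$ and
$$\Lambda=3\theta-1+\theta(1+\theta)(p-2)\frac{c-1}{c}>0.$$
Let $\varphi_0$ be smooth and even, with mean one, equal to $c$ on $[-1,1]$, and positive if $p<2$. Put $\varphi_n(s)=\varphi_0(s)+n^{-1/2}\omega(s)\cos ns$, where $\omega\ne0$ is smooth, even and supported in $(-1,1)$.

The contribution to $\mathcal M(\varphi_n)$ from outside $[-1,1]$ stays bounded. Integration by parts shows that the contribution from $[-1,1]$ is
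$$\big(\psi'(c)\Lambda+o(1)\big)\int_{[-1,1]}\varphi_n'^2\longrightarrow\infty.$$
By approximation in $C^2$, there is an even trigonometric polynomial $\varphi$ of some degree $N\ge2$ with $\mathcal M(\varphi)>0$, which is positive if $p<2$. After a small perturbation, its Fourier coefficients $\hat\varphi_0,\dots,\hat\varphi_N$ are nonzero and all its zeros are simple.

*Step 2: expansion of one step.* Regard $\mathbb C^N$ as a real Euclidean space, with coordinatewise multiplication. Let $X(t)=(e^{ijt})_{j=1}^N$ and $\mathbf1=X(0)$. For a real trigonometric polynomial $\chi$ of degree at most $N$, put
$$\chi[v](s)=\hat\chi_0+2\operatorname{Re}\sum_{j=1}^N\hat\chi_jv_je^{ijs},\qquad F_\chi(v)=\frac1p\int|\chi[v]|^p .$$
The function $F_\chi$ is convex and invariant under $v\mapsto X(t)v$. If the zeros of $\chi$ are simple, then $F_\chi$ is smooth near $\mathbf1$. To see this, use $\chi[v](s)$ as the integration variable near each zero. The gradient $g=\nabla F_\chi(\mathbf1)$ is given by
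$$g_j=2\,\overline{\hat\chi_j}\;\widehat{\psi(\chi)}_j.$$
Put $S(\chi)=(j\operatorname{Im}g_j)_{j=1}^N$. By invariance, $\sum_jS_j(\chi)=\langle g,X'(0)\rangle=0$.

For small $h>0$, let
$$k=(1+\theta)X(-h)-\theta X(-2h)=X(-(1-\theta)h)-\tfrac12\theta(1+\theta)h^2X''(0)+O(h^3).$$
Since $\nabla F_\chi(X(t))=X(t)g$, we obtain
$$\operatorname{Re}\big(\nabla F_\chi(k)-g\big)_j=(1-\theta)hS_j(\chi)+\tfrac12h^2m_j(\chi)+O(h^3),\tag{3.8}$$
where
$$m_j(\chi)=-(1-\theta)^2j^2\operatorname{Re}g_j-\theta(1+\theta)\operatorname{Re}\big(F_\chi''(\mathbf1)X''(0)\big)_j .$$
For $\chi=\varphi$, evenness gives $S(\varphi)=0$. Moreover,
$$\sum_jj^2\operatorname{Re}g_j=\int\psi'(\varphi)\varphi'^2,\qquad\langle F_\varphi''(\mathbf1)X''(0),\mathbf1\rangle=\int\psi'(\varphi)\varphi''(\varphi-\bar\varphi).$$
Therefore $\sum_jm_j(\varphi)=\mathcal M(\varphi)>0$.

*Step 3: distributing the gain over all frequencies.* For $2\le j\le N$ and small $\tau>0$, let
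$$\chi=1+2\tau\operatorname{Re}\big(e^{is}+\dots+e^{i(j-1)s}+ie^{ijs}\big)>0.$$
Then $S_l(\chi)=0$ for $l>j$. Expanding $\psi$ at $1$ gives
$$S_j(\chi)=-j(j-1)(p-1)(p-2)\tau^3+O(\tau^4)\ne0.$$
These $N-1$ vectors span the hyperplane of vectors with sum zero. Replacing $\chi(s)$ by $\chi(-s)$ changes the sign of $S(\chi)$. So there are finitely many positive polynomials $\chi_l$ and numbers $\alpha_l\ge0$ such that
$$(1-\theta)\sum_l\alpha_lS_j(\chi_l)+\tfrac12m_j(\varphi)=\frac{\mathcal M(\varphi)}{2N},\qquad1\le j\le N.$$
Put $F^h=F_\varphi+h\sum_l\alpha_lF_{\chi_l}$ and $b=h^{-1}\big(\nabla F^h(k)-\nabla F^h(\mathbf1)\big)$. By (3.8),
$$|b|=O(1),\qquad\operatorname{Re}b_j=\frac{\mathcal M(\varphi)}{2N}h+O(h^2).\tag{3.9}$$

*Step 4: embedding in $L^p$.* Place suitably scaled copies of $\varphi[v]$, of the $\chi_l[v]$, and of a constant function on disjoint intervals. This defines an affine injection $\iota:\mathbb C^N\to E$ with $\|\iota v\|^p=h^{-3}+pF^h(v)$. With $\kappa=h^{3-3\nu/p}$, the invariant function $\Phi=\kappa^{-1}f\circ\iota$ satisfies
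$$\nabla\Phi=(1+ph^3F^h)^{\nu/p-1}\nabla F^h.\tag{3.10}$$

Let $B=\{|v|\le2\sqrt N\}$. The function $F_\varphi$ is strongly convex on $B$. For $p<2$, this follows from strong convexity of $|t|^p$ on bounded intervals. For $p>2$, its Hessian is continuous and positive definite, because $\varphi[v]$ is a nonzero trigonometric polynomial and all $\hat\varphi_j$ are nonzero.

The scalar factor in (3.10) is $1+O(h^3)$ in the Lipschitz norm on $B$. Hence $\Phi$ is $m$-strongly convex on $B$, with $m>0$ independent of small $h$. Also
$$\tilde b:=h^{-1}\big(\nabla\Phi(k)-\nabla\Phi(\mathbf1)\big)=b+O(h^2).$$

*Step 5: choice of the operator.* For $a\in\mathbb C^N$, let $y(a)$ minimize $h\langle ak,\cdot\rangle+D_\Phi(\cdot,k)$ over $B$. Then $y(a)$ is continuous in $a$, and $y(a)=\mathbf1+O(h)$ for bounded $a$. So the map $a\mapsto(\tilde b_j/y_j(a))_j$ sends the ball $\{|a|\le2|\tilde b|\}$ into itself when $h$ is small. By Brouwer's theorem, there is $a$ with $ay=\tilde b$, where $y=y(a)$.

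Thus $\nabla\Phi(k)-hay=\nabla\Phi(\mathbf1)$. This means that $\mathbf1$ minimizes $h\langle ay,\cdot\rangle+D_\Phi(\cdot,k)$. Comparing the two minimizers gives
$$|y-\mathbf1|\le m^{-1}h|a|\,|y-k|=O(h^2).$$
Consequently $a=b+O(h^2)$. By (3.9), all $\operatorname{Re}a_j$ are positive for small $h$.

Set $C=\iota(B)$, $\lambda=h$ and $G(\iota v,\iota w)=\kappa\langle av,w-v\rangle$. Composing with a continuous affine left inverse of $\iota$ puts $G$ in the stated form. It is strongly monotone on $C$, with unique solution $\iota0$. Condition (A2) holds with $c_1=c_2=|a|/m=O(1)$, and the other conditions are immediate.

By invariance, $x_n=\iota X(nh)$ is an orbit. Taking $2\pi/h$ to be a large integer completes the proof. □

We now determine the rate of decay which restores the method.

**Theorem 3.3.** *Let $E=L^p(\mu)$, $p\ne2$, $f=\|\cdot\|^p/p$ and $\gamma=p\min\{1,p-1\}$.*

1. *If $\sum\theta_n^\gamma<\infty$, then every orbit is successful. If $E=\ell_p$, every orbit converges weakly to a point of $\Omega$.*
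2. *Let $\dim E\ge3$ and $cn^{-1/\gamma}\le\theta_n\le1$ for some $c>0$. Then there is a continuous quasi-Bregman firmly nonexpansive $T$ on $C=E$, with a unique fixed point, for which Algorithm 3.1 with $G=0$ has an unbounded orbit satisfying $\|x_n-x_{n-1}\|=O(n^{-1/p})$.*

*In particular, $\gamma$ cannot be increased when $\dim E\ge3$. If $p<2$ and $\theta_n=cn^{-1/\gamma}$, the unbounded orbit satisfies $\sum\theta_n\|x_n-x_{n-1}\|<\infty$.*

*Proof.* (1) In this part, $M$ denotes constants depending only on $p$, and $p'=p/(p-1)$. The scalar Bregman distance is $d(a,x)=|a|^p/p+|x|^p/p'-a\psi(x)$. By homogeneity and Taylor's formula,
$$d(a,x)\asymp(|a|+|x|)^{p-2}(a-x)^2\asymp\big(|a|^{p/2}\operatorname{sgn}a-|x|^{p/2}\operatorname{sgn}x\big)^2.\tag{3.11}$$
Let $0\le\theta\le1$ and $d_0=d(x,x-u)$. Convexity and (3.11) give
$$d(x+\theta u,x)\le\theta\,d(x+u,x)\le M\theta d_0.$$
The last expression in (3.11) then yields
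$$D(x_{n+1},x_n)\le M_0\big(e_n+\theta_nD(x_n,x_{n-1})\big)\tag{3.12}$$
whenever $\theta_n\le1$, with $M_0$ depending only on $p$.

Next, put $\beta=\psi(x+\theta u)-(1+\theta)\psi(x)+\theta\psi(x-u)$. Direct expansion gives
$$d(a,x+\theta u)-(1+\theta)d(a,x)+\theta d(a,x-u)=(p-1)\big[d(x+\theta u,x)+\theta d(x-u,x)\big]-a\beta.$$
If $0<|u|\le|x|/2$, Taylor's formula gives $|\beta|\le M\theta|x|^{p-3}u^2\le M\theta d_0^{1/p'}$. If $|u|>|x|/2$, then $d_0\asymp|u|^p$ and $|\beta|\le M\theta^{\min\{1,p-1\}}|u|^{p-1}$. In both cases,
$$|\beta|\le M\theta^{\gamma/p}d_0^{1/p'}.$$
Apply Young's inequality and integrate. For every $\varepsilon>0$ there is $M_\varepsilon$ such that
$$D(x^*,k_n)-a_n\le\theta_n(a_n-a_{n-1})+(M\theta_n+\varepsilon)D(x_n,x_{n-1})+M_\varepsilon\theta_n^\gamma\|x^*\|^p .$$
Take $\delta_n=\frac{\rho}{2M_0}D(x_n,x_{n-1})$ and $\varepsilon=\rho/(32M_0)$. Since $\theta_n\to0$, this inequality and (3.12) give (3.1) for large $n$. Lemma 3.1 applies.

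Now let $E=\ell_p$, and let $x',x''\in\Omega$ be weak cluster points. Both $D(x',x_n)$ and $D(x'',x_n)$ converge, and hence so does $\langle\nabla f(x_n),x'-x''\rangle$. Since $\nabla f$ is weakly sequentially continuous on $\ell_p$, we get $\langle\nabla f(x')-\nabla f(x''),x'-x''\rangle=0$. Thus $x'=x''$.

(2) Use coordinates on the span of three disjointly supported unit vectors. For a large $n_0$, put $N=n+n_0$, $u_n=N^{-1/p}$ and $t_n=(\log N)^{1/p}$. Define
$$x_n=(u_n,0,t_n)\quad(n\text{ even}),\qquad x_n=(0,u_n,t_n)\quad(n\text{ odd}).$$
This sequence is unbounded and has increments $O(n^{-1/p})$.

Let $\sigma=\operatorname{sgn}(p-2)$ and $x^*=-\sigma R(1,1,0)$. We claim that, for large $n_0$ and $R$, the vector $\xi=\nabla f(k_n)-\nabla f(x_{n+1})$ satisfies
$$\langle\xi,x_{n+1}-x^*\rangle\ge0\qquad\text{for every }n\ge1.\tag{3.13}$$
By symmetry, take $n$ even. Then
$$\xi_1+\xi_2=u_n^{p-1}\big[(1+\theta_n)^{p-1}-1-\theta_n^{p-1}+O(1/N)\big].$$
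On $(0,1]$, the function $\sigma[(1+\theta)^{p-1}-1-\theta^{p-1}]$ is positive and comparable to $\theta^{\gamma/p}$. Also $\theta_n^{\gamma/p}\ge c^{\gamma/p}N^{-1/p}$. So for large $n_0$ there is $c'>0$ with $\sigma(\xi_1+\xi_2)\ge c'/N$. Furthermore,
$$\xi_2u_{n+1}=O(1/N),\qquad\xi_3t_{n+1}\ge t_n^p-t_{n+1}^p\ge-1/N.$$
The left side of (3.13) equals $\sigma R(\xi_1+\xi_2)+\xi_2u_{n+1}+\xi_3t_{n+1}$. This proves the claim for large $R$.

By (2.1) and (3.13), $x_{n+1}$ is the Bregman projection of $k_n$ onto $I_n=[x^*,x_{n+1}]$. Since $k_n\ne x_{n+1}$, we have $k_n\notin I_n$. Also $\|k_n\|\to\infty$. The $k_n$ are distinct: the sign of the first coordinate determines the parity of $n$, and the third coordinate lies in $[t_n,t_{n+2})$ when $n_0$ is large.

Choose disjoint closed balls $B_n$ centred at $k_n$, of radius at most one, with $B_n\cap I_n=\emptyset$. Choose continuous $\tau_n:B_n\to[0,1]$, equal to one at $k_n$ and to zero on the boundary. For $x\in B_n$, let $Tx$ be the Bregman projection of $x$ onto
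$$[x^*,\,x^*+\tau_n(x)(x_{n+1}-x^*)].$$
Put $Tx=x^*$ elsewhere.

Only finitely many $B_n$ meet any bounded set. The mapping $T$ is continuous, and $\|Tx-x\|$ is bounded away from zero on each $B_n$. Together with (2.1), this verifies Definition 2.3 with $F(T)=\{x^*\}$. Finally, $Tk_n=x_{n+1}$, so $\{x_n\}$ is an orbit.

The last assertion follows from $1/\gamma+1/p=1/(p-1)>1$ for $p<2$. □

## 4. Consequences

**Corollary 4.1.** *For a reflexive Banach space $E$ with $\dim E\ge2$, the following are equivalent.*

1. *There are a kernel and a constant $\theta>0$ such that every orbit with $C\subset B(0,1)$, $\rho\ge1/2$ and $\theta_n\equiv\theta$ is successful.*
2. *$E$ is isomorphic to a Hilbert space.*

*Proof.* If 1 holds, Theorem 3.1(2) shows that the kernel is regular near zero. Then $\langle f''(0)v,v\rangle^{1/2}$ is an equivalent Hilbert norm. Conversely, apply Theorem 3.1(1) to half the square of an equivalent Hilbert norm. □

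The next result includes the kernel $\frac12\|\cdot\|^2$ used in [10, Section 4].

**Corollary 4.2.** *Let $\dim E\ge2$.*

1. *Suppose that $E$ is uniformly convex and uniformly smooth, and that its norm does not come from an inner product. For $f=\frac12\|\cdot\|^2$, $G=0$ and every constant $\theta>0$, some two-constraint projector on the unit ball has an orbit of period two outside $\Omega$.*
2. *For a kernel $f$, the conclusion of Theorem 3.1(1) holds with one $\theta_*$ for all $R$ if and only if $f$ is a quadratic polynomial.*

*Proof.* (1) If $f$ were regular near zero, homogeneity would give $\|v\|^2=\langle f''(0)v,v\rangle$. So Theorem 3.1(2) applies.

(2) If $f$ is quadratic, the constants $m$ and $L$ in the proof of Theorem 3.1 do not depend on $R$. Conversely, letting $R\to\infty$ in Lemma 3.2 shows that $\nabla f$ maps segments onto segments. By Lemma 3.3, $D(\cdot,0)$ is a quadratic form on each plane, and hence on $E$. □

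Finally, no choice of kernel extends the Alvarez–Attouch theorem with primal inertia to $L^p(0,1)$ or $\ell_p$ when $p\ne2$.

**Corollary 4.3.** *Suppose that $E$ contains uniformly isomorphic copies of all the spaces $\ell_p^n$, for some $p\in(1,\infty)\setminus\{2\}$. For every kernel $f$ and every $\theta\in(0,1)$, there is a maximal monotone operator $A:E\rightrightarrows E^*$ with a zero such that*
$$x_{n+1}=(\nabla f+A)^{-1}\nabla f\big(x_n+\theta(x_n-x_{n-1})\big)$$
*has a nonconstant periodic orbit.*

*Proof.* Call a function on a finite-dimensional space a *model* if it is a locally uniform limit of functions $\alpha f\circ\iota+\beta$, with $\alpha>0$, $\beta\in\mathbb R$ and $\iota$ affine. Models are closed under locally uniform limits and affine substitutions.

Fix $d$. Restrict $f$ to the copies of $\ell_p^n$, and apply Lemma 2.4 successively at finitely many radii. We obtain uniformly isomorphic embeddings of $\ell_p^{d+1}$ on which $f$ is arbitrarily close to a radial function on the ball of radius two. By the Arzelà–Ascoli theorem, a subsequence of these restrictions converges uniformly to a function $\Psi(\|\cdot\|_p)$. The limit is uniformly convex, so $\Psi'_+(1)>0$. Since
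$$\Psi\big(\|(1,tw)\|_p\big)=\Psi(1)+\Psi'_+(1)\,t^p\|w\|_p^p/p+o(t^p)\qquad(t\downarrow0)$$
locally uniformly in $w$, the function $\|\cdot\|_p^p/p$ on $\ell_p^d$ is a model. By Riemann sums, so is the function $F^h$ from the proof of Theorem 3.2.

Fix $h$ with $2\pi/h$ an integer and with all $\operatorname{Re}b_j>0$ in (3.9). Put $v_n=X(nh)$. By invariance,
$$\xi_{n+1}:=\nabla F^h\big(v_n+\theta(v_n-v_{n-1})\big)-\nabla F^h(v_{n+1})=hbv_{n+1}.$$Hence $\langle\xi_i-\xi_j,v_i-v_j\rangle>0$ whenever $v_i\ne v_j$.

Convergence of differentiable convex functions to a differentiable limit implies convergence of gradients. So these finitely many strict inequalities persist when $F^h$ is replaced by some $\alpha f\circ\iota+\beta$. With $x_n=\iota v_n$, the pairs
$$\big(x_{n+1},\ \nabla f(k_n)-\nabla f(x_{n+1})\big)$$
form a finite monotone subset of $E\times E^*$, and $\{x_n\}$ is nonconstant.

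Extend this set to a maximal monotone operator, and add the normal cone of a ball containing all the $x_n$ in its interior. By [14], the sum $A$ is maximal monotone. It has bounded domain and is therefore surjective, so it has a zero. By construction, $\{x_n\}$ is an orbit. □

## 5. Numerical Example

The following illustrations are exact and can be checked by hand.

**Example 5.1.** Let $E=C=\ell_3^2$, $f(s,t)=(|s|^3+|t|^3)/3$, $G=0$ and $\theta=0.1$. Let $T$ be the two-constraint projector for
$$\ell_1(s,t)=121s-101(t-1),\qquad\ell_2(s,t)=121t-101(s-1).$$
The constraints are strictly feasible, since both functions equal $-19$ at $(-6,-6)$.

Start from $x_0=(0,1)$ and $x_1=(1,0)$. Then $k_1=(1.1,-0.1)$ violates only the first constraint, and
$$\nabla f(k_1)-\nabla f(0,1)=(1.21,-1.01),\qquad\ell_1(0,1)=0.$$
By (2.1), $x_2=(0,1)$. By symmetry, the iterates alternate forever between the infeasible points $(1,0)$ and $(0,1)$. Without inertia, every orbit for this problem is successful.

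**Example 5.2.** Let $E=\ell_p$, $f=\|\cdot\|^p/p$ and $\theta_n=\frac14n^{-\alpha}$ with $\alpha\ge0$. By Theorem 3.3, all orbits of all problems admitted in Section 3 converge weakly to solutions exactly when $\alpha>1/4$ for $p=4$, and exactly when $\alpha>4/3$ for $p=3/2$. Thus in $\ell_{3/2}$ even the summable sequence $\theta_n=\frac14n^{-4/3}$ can produce unbounded iterates.

## References

[1] F. Alvarez, H. Attouch, An Inertial Proximal Method for Maximal Monotone Operators via Discretization of a Nonlinear Oscillator with Damping, Set-Valued Anal. 9 (2001), 3–11.

[2] S. Artstein-Avidan, D. Florentin, V. Milman, Order Isomorphisms on Convex Functions in Windows, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2050, Springer, 2012, 61–122.

[3] H.H. Bauschke, J.M. Borwein, P.L. Combettes, Bregman Monotone Optimization Algorithms, SIAM J. Control Optim. 42 (2003), 596–636.

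[4] L.M. Bregman, The Relaxation Method of Finding the Common Point of Convex Sets and Its Application to the Solution of Problems in Convex Programming, USSR Comput. Math. Math. Phys. 7 (1967), 200–217.

[5] L.A. Caffarelli, Interior $W^{2,p}$ Estimates for Solutions of the Monge–Ampère Equation, Ann. of Math. 131 (1990), 135–150.

[6] C.E. Chidume, S.I. Ikechukwu, A. Adamu, Inertial Algorithm for Approximating a Common Fixed Point for a Countable Family of Relatively Nonexpansive Maps, Fixed Point Theory Appl. 2018 (2018), 9.

[7] G.Z. Eskandani, M. Raeisi, T.M. Rassias, A Hybrid Extragradient Method for Solving Pseudomonotone Equilibrium Problems Using Bregman Distance, J. Fixed Point Theory Appl. 20 (2018), 132.

[8] V. Ferenczi, J. Lopez-Abad, B. Mbombo, S. Todorcevic, Amalgamation and Ramsey Properties of $L_p$ Spaces, Adv. Math. 369 (2020), 107190.

[9] B. Goujaud, A. Taylor, A. Dieuleveut, Provable Non-Accelerations of the Heavy-Ball Method, arXiv:2307.11291.

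[10] A. Kaewcharoen, Inertial Bregman Subgradient Extragradient Methods for Solving Pseudomonotone Equilibrium and Fixed Point Problems in Reflexive Banach Spaces, Int. J. Anal. Appl. 24 (2026), 281.

[11] M.C. Mukkamala, P. Ochs, T. Pock, S. Sabach, Convex-Concave Backtracking for Inertial Bregman Proximal Gradient Algorithms in Nonconvex Optimization, SIAM J. Math. Data Sci. 2 (2020), 658–682.

[12] E. Odell, H.P. Rosenthal, Th. Schlumprecht, On Weakly Null FDD's in Banach Spaces, Israel J. Math. 84 (1993), 333–351.

[13] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[14] R.T. Rockafellar, On the Maximality of Sums of Nonlinear Monotone Operators, Trans. Amer. Math. Soc. 149 (1970), 75–88.

[15] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, 1998.

[16] B. Shiffman, Synthetic Projective Geometry and Poincaré's Theorem on Automorphisms of the Ball, Enseign. Math. 41 (1995), 201–215.

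[17] D.V. Thong, P. Cholamjiak, M.T. Rassias, Y.J. Cho, Strong Convergence of Inertial Subgradient Extragradient Algorithm for Solving Pseudomonotone Equilibrium Problems, Optim. Lett. 16 (2022), 545–573.

[18] H. Whitney, On Functions with Bounded $n$th Differences, J. Math. Pures Appl. 36 (1957), 67–95.
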